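\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,mdframed,hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{v^{*}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\dep}{\operatorname{dep}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{The Memory Cost of Noisy Searching in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every reply is correct with probability $\frac12+\eps$.
Then $\bigo(\eps^{-2}\log n)$ queries locate a target in a sorted array of size $n$, and the same number locates a target in any connected $n$-vertex graph.
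We show that the two problems are far apart in the memory they need.
For an array, $\bigo(\log n+\log\eps^{-1})$ bits suffice.
For every $0<\eps\le\frac12$ and every budget $T$ with $\eps^{-1}\log n\le T\le 2^{c(\log n)^{1/4}}$, we construct an unweighted graph with at most $n$ vertices on which a $T$-query search needs
$\Omega\bigl(\eps^{-1}\log^2 n/\log^6T\bigr)$ bits.
The bound holds for all deterministic strategies, and for randomized strategies whose memory is visible to the adversary who selects the replies.
We also give a deterministic strategy for arbitrary graphs that succeeds with constant probability using $\bigo(\eps^{-2}\log n)$ queries and $\bigo(\eps^{-1}\log n\log(n/\eps))$ bits.
So, in this model and for $\log \eps^{-1}$ up to a small multiple of $(\log n)^{1/4}$, searching with $\mathrm{poly}(\eps^{-1}\log n)$ queries costs $\eps^{-1}\log^2n$ bits, up to factors polylogarithmic in that quantity.
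The lower bound also applies without noise: on some graphs, every search diagram of polylogarithmic depth has size $n^{(\log n)^{1-o(1)}}$.
\end{abstract}

\textbf{Keywords:} Graph Searching, Noisy Binary Search, Memory--Query Tradeoffs, Lower Bounds

\section{Introduction}

\subsection{Problem statement}

In graph searching we are given a connected, undirected, unweighted graph $G$, one of whose vertices is an unknown \emph{target} $\target$.
A \emph{query} names a vertex $q$.
If $q=\target$, the correct reply says so. Otherwise, any neighbor of $q$ that is closer to $\target$ is a correct reply.
Each reply is incorrect with probability $p=\frac12-\eps$, independently of the others.
An adversary decides which of the correct, or of the incorrect, replies is given.

Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} introduced this problem for general graphs.
Their work, continued by Dereniowski et al.~\cite{DTUW} and by Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU}, shows that every graph can be searched with essentially as few queries as a sorted array.
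In~\cite{DLU} one multiplicative weights scheme handles both domains, with the same worst-case bound.

For arrays, however, the weights are needed only for the best constant.
The random walk of Feige et al.~\cite{FRPU} has the optimal order of queries and remembers little more than one node of a search tree.
The strategies above for general graphs instead keep a weight for each vertex, or a transcript from which the weights can be recomputed.
We ask whether this can be avoided: \emph{how much does a fast search in a graph have to remember, and how does this amount depend on the noise?}

\subsection{Overview of our results}

A strategy has \emph{memory $S$} if it is in one of at most $2^S$ states between consecutive queries.
The graph, the step counter and all computation are free.
The adversary knows the target and the past, including the current state of the strategy, but not the future noise.
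For a deterministic strategy the state is a function of the past replies, so this is the usual adversary.
For a randomized strategy it is an assumption: the strategy may toss coins, but cannot hide their stored outcomes.
All results below refer to this model. Logarithms are binary.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds.
Let $0<\eps\le\frac12$, $n\ge2$ and $\eps^{-1}\log n\le T\le 2^{c(\log n)^{1/4}}$.
There is a graph with at most $n$ vertices on which every strategy that makes $T$ queries, and finds each target with probability at least $\frac12$, has memory at least
\[
\frac{c\,\log^2 n}{\eps\,\log^6T}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every connected graph with $n\ge 2$ vertices, every $0<\eps\le\frac12$ and every $0<\delta<1$, there is a deterministic strategy that finds the target with probability at least $1-\delta$, makes $\bigo(\eps^{-2}\log(n/\delta))$ queries, and has memory
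$\bigo\bigl(\eps^{-1}\log(n/\delta)\log(n/\eps)\bigr)$.
\end{theorem}

Together the theorems determine the memory needed for a polynomial query budget, up to polylogarithmic factors. See also Table~\ref{tab:res}.

\begin{corollary}\label{cor:noisy}
Fix $a\ge2$. There is $c_a>0$ such that for all large $n$ and all $2^{-c_a(\log n)^{1/4}}\le\eps\le\frac12$, the least memory that suffices to search every graph with at most $n$ vertices, using $(\eps^{-1}\log n)^a$ queries and with success probability $\frac12$, is
\[
\bigo\Bigl(\frac{\log^2n}{\eps}\Bigr)
\qquad\text{and}\qquad
\Omega_a\Bigl(\frac{\log^2n}{\eps\,\log^6(\eps^{-1}\log n)}\Bigr).
\]
\end{corollary}

In this range the memory grows almost linearly with $1/\eps$ for graphs, and only logarithmically for arrays.
At the smallest admissible $\eps$, some graphs require $2^{\Omega((\log n)^{1/4})}$ bits, while arrays require $\bigo(\log n)$.

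The case $\eps=\frac12$ is searching without errors.
A \emph{search diagram} is a decision tree for this problem in which branches are allowed to merge.
A diagram with $M$ nodes gives a strategy with memory $\lceil\log M\rceil$, so Theorem~\ref{thm:lower} yields the following.

\begin{corollary}\label{cor:diagram}
Fix $a\ge1$. For all large $n$ there is a graph with at most $n$ vertices for which every error-free search diagram of depth at most $\log^a n$ has $n^{\Omega_a(\log n/(\log\log n)^6)}$ nodes.
\end{corollary}

The median strategy of~\cite{EKS} gives depth $\bigo(\log n)$ and size $n^{\bigo(\log n)}$.
Thus binary search extends to all graphs, but a shallow search tree of polynomial size does not.

\begin{table}[htb]
\caption{Queries and memory for constant success probability.}\label{tab:res}
\centering\small
\begin{tabular}{llll}
\toprule
\emph{Domain}&\emph{Queries}&\emph{Memory}&\emph{Reference}\\
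\midrule
Sorted array&$\bigo(\eps^{-2}\log n)$&$\bigo(\log(n/\eps))$&\cite{FRPU} with majority votes\\
Every graph&$\bigo(\eps^{-2}\log n)$&$\bigo(\eps^{-2}\log^2n)$&\cite{DTUW,DLU}, storing the transcript\\
Every graph&$\bigo(\eps^{-2}\log n)$&$\bigo(\eps^{-1}\log n\log(n/\eps))$&Theorem~\ref{thm:upper}\\
Some graph&$T$ as in Theorem~\ref{thm:lower}&$\Omega(\eps^{-1}\log^2n/\log^6T)$&Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

We leave open whether Theorem~\ref{thm:lower} holds for randomized strategies with hidden memory, and what the tradeoff is for larger $T$.

\subsection{Comparison with previous works}

\subsubsection{Graph searching}
The papers~\cite{EKS,DTUW,DLU} minimize the number of queries, and~\cite{DLU2} reduces the time needed to select them.
We know of no earlier memory lower bound for this problem beyond the roughly $\log n$ bits needed to name the target.
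Theorem~\ref{thm:upper} does not retain the optimal leading constant that~\cite{DLU} has for the number of queries.

\subsubsection{Memory lower bounds in other models}
Raz~\cite{Raz} proved that learning a parity on $k$ bits from subexponentially many random examples needs $\Omega(k^2)$ bits.
Garg, Kothari, Liu and Raz~\cite{GKLR} obtained $\Omega(k^2/\eps)$ for noisy examples; see also the later preprint~\cite{LPN}.
With $k=\log n$ these bounds resemble ours, but they concern a learner who cannot choose the examples.
For adaptive queries, memory--query tradeoffs are known in convex optimization and feasibility~\cite{MSSV,Bla,YB}.
We do not know how to derive our result from either line of work.
In our setting the replies must follow exact shortest paths in a graph with only $2^k$ vertices, and every vertex of that graph, including any auxiliary one, may be queried.

\subsection{Overview of the techniques}

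For the upper bound we follow the replies for about $1/\eps$ steps from a median and record only where this walk ends.
The analysis bounds the total weight of all vertices except the heaviest one, which is the measure of progress introduced in~\cite{DLU}.
The rays that absorb yes-answers are taken from~\cite{FRPU}.

The lower bound has three parts.
First we build a \emph{core} graph on which a large random table prescribes the distribution of the reply at each vertex.
We also build a random function $f$ that plays the role of the distance to the target.
With high probability, the prescribed replies are legal for $f$ at all vertices that a $T$-query strategy visits.
Yet $f$ depends on only about an $\eps/\log n$ fraction of the table, up to powers of $\log T$, and the replies do not show which fraction.
The factor $1/\log n$ comes from edges that change many coordinates when only one of them matters.
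The factor $\eps$ comes from the noise: outside an $\bigo(\eps)$ fraction of the positions, the replies are legal whichever way those coordinates move.

Next we keep only $n^{1/6}$ of the possible functions $f$.
A strategy with unlimited memory could now identify $f$ quickly.
For a strategy with small memory, we show that the probability of each memory state is close to a low-degree function of the data defining $f$.
A small sample is representative for such functions, and their values define an online adversary for one of the sampled $f$.
This step is related in spirit to Razborov's hardness condensation~\cite{Razborov} and to pseudo-calibration~\cite{BHKKMP}.
It uses a complex noise parameter, as in~\cite{Beckner}, and Maurey's sampling argument~\cite{Pisier}.

Finally we build one unweighted graph in which the sampled functions are true distances.
The shifted grids used in the core are a standard device, see e.g.~\cite{Chan}, and nested levels appear in the feasibility lower bounds of~\cite{Bla}.

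\subsection{Other related work}
Graph searching models interactive learning from corrections~\cite{EK}.
Variants with several targets or with permanent errors are studied in~\cite{DMS} and~\cite{BFKR}.
The memory needed for prediction with expert advice is studied in~\cite{PR}.
Adversaries who see the memory of an algorithm are called white-box in the streaming literature~\cite{ABJ}.

\section{Preliminaries}

\paragraph*{Model specifics}
A reply to a query $q$ is a neighbor of $q$, or $q$ itself, which is the \emph{yes-answer}.
As in~\cite{DLU}, the reply is correct with probability exactly $1-p$ and is incorrect otherwise.
In step $t$, a strategy in state $\sigma$ draws its query $q$ from a distribution depending on $(t,\sigma)$.
After the reply $u$, it draws its next state from a distribution depending on $(t,\sigma,q,u)$.
The output is drawn from a distribution depending on the final state.

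We write $d_G$ for the distance in $G$, and $|G|$ for the number of vertices.
A \emph{potential} on a graph is an integer-valued function on its vertices that changes by at most $1$ along each edge.
A \emph{hint} at $v$ is a probability distribution on $v$ and its neighbors.
It is \emph{sound} for a potential $f$ if it gives probability exactly $1-p$ to the neighbors $u$ with $f(u)=f(v)-1$.

\paragraph*{Tables and truncation}
Let $\Sigma$ be a finite set of \emph{seeds}.
A \emph{table} $c=(c_s)_{s\in\Sigma}$ has independent entries, uniform in $\{0,\dots,A-1\}$.
Each seed is \emph{marked} independently with probability $\alpha$.
The \emph{view} $\hat c$ has $\hat c_s=c_s$ if $s$ is marked, and $\hat c_s=*$ otherwise. Put
\[
\lambda(x,y)=A\cdot\mathbf 1[y=x]-\mathbf 1[y\ne *].
\]
Then $|\lambda|\le A$, and the average of $\lambda(x,y)$ over $x$ is $0$ for each $y$.
For a function $U$ of the table define
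\[
U^{(j)}(\hat c)=\E_{c'}\Bigl[U(c')\sum_{I\subseteq\Sigma,\ |I|=j}\ \prod_{s\in I}\lambda(c'_s,\hat c_s)\Bigr],
\qquad U^{\le r}=\sum_{j\le r}U^{(j)},
\]
where $c'$ is an independent table.
The conditional density of the table given the view is $\prod_s(1+\lambda(c_s,\hat c_s))$, so $\E[U\mid\hat c]=\sum_jU^{(j)}(\hat c)$.
The map $U\mapsto U^{\le r}$ is linear and preserves constants.
The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:trunc}
If $0<\alpha\le\frac1{100}$, $0\le U\le1$ and $\E U\ge2^{-b}$, then
\[
\E\,\bigl|\E[U\mid\hat c]-U^{\le r}(\hat c)\bigr|\le 2^{100\alpha b-r}\,\E U .
\]
\end{lemma}

\section{Graph Searching Algorithm}

Let $G=(V,E)$. Attach to each vertex $v=(v,0)$ an imaginary ray $(v,1),(v,2),\dots$, and move a token as follows.
When the token is at $(v,i)$, query $v$.
After a yes-answer go to $(v,i+1)$.
After a reply $u\ne v$, go to $(v,i-1)$ if $i>0$, and to $(u,0)$ if $i=0$.
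For $y\in V$ let
\[
\Phi_y(v,i)=\begin{cases}d_G(v,y)+i&\text{if }v\ne y,\\-i&\text{if }v=y.\end{cases}
\]
A move changes each $\Phi_y$ by at most $1$, and a correct reply decreases $\Phi_{\target}$ by $1$.
Given weights $\omega$, call $y$ \emph{heavy} if $\omega(y)>\omega(V)/2$.
A \emph{median} is a vertex $q$ minimizing $\sum_y\omega(y)d_G(q,y)$.

\begin{mdframed}
\begin{algo}\label{alg:walk}\textup{(Searching by short walks.)}

Let $\ell=\lceil1/\eps\rceil$ and $\omega\equiv1$. Perform $\lceil4\eps^{-1}\ln(n/\delta)\rceil$ phases:
\begin{enumerate}
\item If some $y$ is heavy, let $a=(y,\ell)$. Otherwise let $a=(q,0)$ for a median $q$.
\item Move the token $\ell$ times starting from $a$, and let $b$ be its final position.
\item Multiply each $\omega(y)$ by $1+(\Phi_y(a)-\Phi_y(b))/(4\ell)$.
\end{enumerate}
Return a heaviest vertex. All ties are broken by a fixed rule.
\end{algo}
\end{mdframed}

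\begin{lemma}\label{lem:rest}
After every phase, $\omega(V)-\max_y\omega(y)\le n$.
\end{lemma}
\begin{proof}
Let $\Psi=2\sqrt{\omega(y)\,\omega(V\setminus\{y\})}$ if $y$ is heavy, and $\Psi=\omega(V)$ if no vertex is heavy.
In both cases $\omega(V)-\max_y\omega(y)\le\Psi\le\omega(V)$.
Initially $\Psi=n$, so it suffices to show that $\Psi$ never grows.

Suppose that no vertex is heavy. Then
\[
\sum_y\omega(y)\Phi_y(v,i)=\sum_y\omega(y)d_G(v,y)+i\bigl(\omega(V)-2\omega(v)\bigr)
\]
is minimized at $a$. Hence the phase does not increase $\omega(V)$, or $\Psi$.

Suppose that $y$ is heavy. The token stays on the ray of $y$.
So, for some $|s|\le\frac14$, the weight of $y$ is multiplied by $1+s$ and all other weights by $1-s$.
If $y$ stays heavy, $\Psi$ is multiplied by $\sqrt{1-s^2}$.
Otherwise write $\omega(y)=\rho^2\omega(V\setminus\{y\})$ for the old weights. Then $\rho>1$ and $\rho^2(1+s)\le1-s$.
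The new total weight minus the old $\Psi$ equals
\[
\omega(V\setminus\{y\})\,(\rho-1)\bigl(\rho(1+s)-(1-s)\bigr)\le0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (The upper bound)}
The number of queries is as claimed.
The weights are determined by the final positions $b$ of the completed phases.
So the strategy stores only these positions and the current position of the token, using $\bigo(\log(n/\eps))$ bits for each.

For a phase, let $X$ be the number of correct replies minus the number of incorrect ones, divided by $\ell$.
The phase multiplies $\omega(\target)$ by at least $1+X/4$.
We have $\E X=2\eps$ and $\E X^2\le4\eps^2+1/\ell\le3\eps$, hence
\[
\E\frac1{1+X/4}\le1-\frac{\E X}4+\frac{\E X^2}{12}\le1-\frac\eps4 .
\]
The variables $X$ of different phases are independent, so at the end $\E[1/\omega(\target)]\le\delta/n$.
By Markov's inequality, $\omega(\target)>n$ with probability at least $1-\delta$.
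In that case $\target$ is the unique heaviest vertex, by Lemma~\ref{lem:rest}.\qed

\section{The Core Graph}\label{sec:core}

\begin{definition}\label{def:core}
A \emph{core} with parameters $(T,\alpha)$ consists of a connected graph $K$, a set of seeds with alphabet size $A\le T^{21}$ and marking probability $\alpha$, and the following objects.
\begin{enumerate}
\item A hint $h(v,c)$ at each vertex $v$, for each table $c$.
It depends only on a fixed set of at most $T^2$ seeds, which we say that $v$ \emph{reads}.
For each $v$ it takes at most $|K|$ values. Every seed is read by some vertex.
\item A potential $f_\phi$ on $K$ for each \emph{profile} $\phi=(\hat c,\nu)$.
Here $\hat c$ is the view and $\nu$ is additional randomness, independent of the table and the marks.
\end{enumerate}
We require the following of every randomized procedure that adaptively names $T$ vertices $v$ and is told $h(v,c)$ for each: with probability at least $1-T^{-5}$, all these hints are sound for $f_\phi$.
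\end{definition}

\begin{proposition}\label{prop:core}
There is a constant $C_0$ such that, for all integers $d\ge1$ and $T\ge\max\{d,1/\eps,C_0\}$ and all $\alpha$ with $C_0\eps(\log T)/d\le\alpha<1$, there is a core with parameters $(T,\alpha)$ and $\log|K|\le C_0\,d\log^4T$.
\end{proposition}

This section proves the proposition.
Let $R$ be the power of two in $[T^{10},2T^{10})$, let $A=R^2$, and let $P=\lceil\log T\rceil+2$.
Let $m\ge0$ be the largest integer with $2^m/(2^{m+1}-1)\ge1-p$.
The left side equals $\frac12+\frac1{2(2^{m+1}-1)}$, so
\[
\frac1{8\eps}<2^m\le\frac1{2\eps}.
\]
Put $B=\lceil2^{m-1}\rceil\ge1/(16\eps)$. For each \emph{level} $j=1,\dots,P$ put
\[
d_j=jd,\qquad \Delta_j=R^{11(P-j)},\qquad W_j=R^6\Delta_j .
\]
For large $C_0$ we have $\sum_jd_j\le T^2$.

\subsection{The graph and the hints}

The graph $K_j$ has vertices
\[
(\theta,z,w)\in\Z_{W_j}^{2m}\times\{0,\dots,R^3\Delta_j\}^{d_j}\times\Z_{R^2}.
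\]
The coordinates of $\theta$ are indexed by pairs $(a,b)$ with $0\le a<m$ and $b=\pm1$.
A \emph{$\theta$-edge} changes one coordinate of $\theta$ by $\pm1$.
A \emph{$z$-edge} changes $w$ by $\pm1$ and every coordinate of $z$ by at most $1$.
The graph $K$ is the Cartesian product of $K_1,\dots,K_P$, so each edge acts on one level.
We write $(\theta_j,z_j,w_j)$ for the part of a vertex on level $j$.
The graph is connected, and
\[
\log|K|\le P(Pd+2m+1)\cdot11P\log R=\bigo(d\log^4T).
\]

\paragraph*{Seeds}
On level $j$, let $\tau(\theta)\in\Z_{W_j}$ be the sum of the coordinates of $\theta$, and split $\Z_{W_j}$ into $B$ equal \emph{arcs}.
Call $i\in\{1,\dots,d_j\}$ a \emph{color}.
For $j\ge2$, the \emph{cuts} of color $i$ are the integers congruent to $iR^{10}\Delta_j$ modulo $\Delta_{j-1}$.
Cutting every coordinate of $z_{j-1}$ at these integers partitions its range into half-open cubes of side $\Delta_{j-1}$, the \emph{cells} of color $i$.
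For $j=1$, each color has a single cell.

For each level $j$ and color $i$, a vertex reads the seed
\[
s=\bigl(j,\ i,\ \text{the cell of color $i$ containing }z_{j-1},\ \text{the arc containing }\tau(\theta_j)\bigr).
\]
The \emph{attractor} of $s$ is the number $2\Delta_jc_s$.
The vertex \emph{matches} $s$ if $z_{j,i}$ equals this attractor.
Level $j$ is \emph{open} at a vertex if the vertex matches at least one of the $d_j$ seeds that it reads on that level.

\paragraph*{Hints}
If all levels are open at $v$, call $v$ \emph{terminal}, and let $h(v,c)$ be the point mass at $v$.
Otherwise let $j$ be the largest level that is not open.
We define \emph{moves} $(a,b)$ on this level, for $0\le a\le m$ and $b=\pm1$, and call $a$ the \emph{rank} of the move.
\begin{itemize}
\item For $a<m$, the move adds $1$ to coordinate $(a,b)$ of $\theta_j$.
\item For $a=m$, the move adds $b$ to $w_j$ and shifts every $z_{j,i}$ by one towards the attractor of the seed of level $j$ and color $i$ read by $v$.
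\end{itemize}
The hint $h(v,c)$ gives probability $(1-p)2^{a-m-1}$ to each move of rank $a$.
These probabilities sum to at most $1$ by the choice of $m$. The remainder goes to $v$ itself.
There are at most $1+\sum_j2^{d_j}\le|K|$ possible hints at $v$.

For $0\le e\le m$, say that a function has \emph{pattern $e$} at $v$ if it is decreased by no move of rank below $e$, by both moves of rank $e$, and by exactly one move of each rank above $e$.
The decreasing moves then have total probability
\begin{equation}\label{eq:mass}
(1-p)\Bigl(2^{e-m}+\sum_{a=e+1}^m2^{a-m-1}\Bigr)=1-p .
\end{equation}
So the hint is sound for every potential that has some pattern at $v$.

\begin{lemma}\label{lem:terminal}
A procedure as in Definition~\ref{def:core} names a terminal vertex with probability at most $2T^4/R$.
\end{lemma}
\begin{proof}
Write $c_s=Rc'_s+c''_s$ with two digits in $\{0,\dots,R-1\}$.
For a seed on level $j$, the first digit confines the attractor to the \emph{block}
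$[2\Delta_jRc'_s,\ 2\Delta_j(Rc'_s+R-1)]$.
Distinct blocks are at distance at least $2\Delta_j$, and so are distinct attractors.

Say that a query \emph{probes} the seeds it reads on level $j$ if all levels above $j$ are open at it.
We reveal the table lazily, processing the levels of each query from $P$ downwards.
When a seed of level $j$ and color $i$ is first probed, we reveal its first digit.
When it is first probed by a query with $z_{j,i}$ in its block, we reveal its second digit.
This suffices to compute all hints, and each digit is uniform given everything that precedes its revelation.

Call a revelation \emph{lucky} if some query made so far, including the current one, has $z_{j,i}$ at distance less than $\Delta_j$ from the revealed block (for a first digit) or attractor (for a second digit).
Each query is that close for at most one value of the digit, so a revelation is lucky with probability at most $T/R$.
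There are at most $2T^3$ revelations.
It remains to show that no query is terminal when none of them is lucky.

We claim that if a seed $s$ of level $j$ is first probed at time $t_0$, and is probed and matched at time $t_2$, then
\[
t_2-t_0+1\ge2^{P-j}.
\]
This is clear for $j=P$. Let $j<P$, let $i$ be the color of $s$, and let $t_1\in[t_0,t_2]$ be the time when its second digit is revealed.
Query $t_1$ has $z_{j,i}$ in the block of $s$, while all queries up to time $t_0$ have $z_{j,i}$ at distance at least $\Delta_j$ from that block.
The cells used on level $j+1$ have side $\Delta_j$.
Hence none of the seeds read by query $t_1$ on level $j+1$ was read at a time $t\le t_0$.
Query $t_1$ probes $s$, so it probes and matches one of these seeds.
By induction, $t_1-t_0\ge2^{P-j-1}$.

Likewise, query $t_2$ has $z_{j,i}$ equal to the attractor of $s$, while all queries up to time $t_1$ have $z_{j,i}$ at distance at least $\Delta_j$ from it.
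The same argument gives $t_2-t_1\ge2^{P-j-1}$, which proves the claim.
A terminal query probes and matches a seed of level $1$. This would require $2^{P-1}>T$ queries.
\end{proof}

\subsection{The potential}

We first need a bounded function of $\theta$ whose increments, after a small shift, follow the patterns.
For $m\ge1$ put $\gamma=1/(2^m-1)$.
Let $\Xi\subseteq\{\pm1\}^{2m}$ consist of the vectors $\xi^{e,s}$, for $0\le e<m$ and $s=\pm1$, given by
\[
\xi^{e,s}_{a,b}=\begin{cases}+1&\text{if }a<e,\\-1&\text{if }a=e,\\sb&\text{if }a>e.\end{cases}
\]
Let $\mathbf e_{a,b}$ denote the unit vectors. The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:Lambda}
Let $m\ge1$. There is a random function $\Lambda:\Z^{2m}\to[0,2mR^2]$, with period $R^2$ in each coordinate, such that the vector
\[
\bigl(\Lambda(\theta+\mathbf e_{a,b})-\Lambda(\theta)-\gamma\bigr)_{a,b}
\]
always lies in $[-1,1]^{2m}$. For each fixed $\theta$, it lies in $\Xi$ with probability at least $1-8m^2/R$.
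\end{lemma}

Fix a level $j$, and abbreviate $\Delta=\Delta_j$ and $W=W_j$.
All random choices below are independent and are part of $\nu$.

\paragraph*{The function of one seed}
To a seed $s$ of level $j$ and color $i$ we assign a function $g_s$ on $K_j$.
If $m=0$, let $g_s=|z_i-2\Delta c_s|$.

Let $m\ge1$. The arc of $s$ has length $2\rho$, where $\rho=W/2^m\ge4R^5\Delta$.
Choose $\tau_0$ uniformly among its first $\rho/2$ points.
Let $\chi:\Z_W\to[0,1]$ rise linearly from $0$ to $1$ on $[\tau_0,\tau_0+R^4\Delta]$, stay equal to $1$ until $\tau_0+\rho$, fall linearly to $0$ over the next $R^4\Delta$ steps, and vanish elsewhere.
Then $\chi$ is supported in the arc of $s$, and $\sum_\tau\chi(\tau)=\rho$.
Define a function on $\Z_W$ by $\saw(0)=0$ and
\[
\saw(\tau+1)-\saw(\tau)=\chi(\tau)-\gamma\bigl(1-\chi(\tau)\bigr).
\]
This is consistent, since the increments sum to $\rho-\gamma(W-\rho)=0$.
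Let $\zeta(w)$ be the distance from $w$ to a uniformly random point of the cycle $\Z_{R^2}$.
With $\tau=\tau(\theta)$, put
\[
g_s(\theta,z,w)=\saw(\tau)+\bigl(1-\chi(\tau)\bigr)\bigl(\Lambda(\theta)+\zeta(w)\bigr)+\chi(\tau)\,|z_i-2\Delta c_s| .
\]
Both $\Lambda+\zeta$ and $|z_i-2\Delta c_s|$ lie in $[0,R^3\Delta]$.
Therefore adding $\mathbf e_{a,b}$ to $\theta$ changes $g_s$ by
\begin{equation}\label{eq:increment}
\chi(\tau)+\bigl(1-\chi(\tau)\bigr)\bigl(\Lambda(\theta+\mathbf e_{a,b})-\Lambda(\theta)-\gamma\bigr)+\eta,
\end{equation}
where $|\eta|\le R^3\Delta\,|\chi(\tau+1)-\chi(\tau)|\le1/R$.
A $z$-edge changes $g_s$ by at most $1$.
Thus, for every $m\ge0$, we have $|g_s|\le2W$, and each edge of $K_j$ changes $g_s$ by at most $1+1/R$.

\paragraph*{Selecting a marked seed}
Each cell has $B$ seeds, one for each arc. Call the cell \emph{live} if one of them is marked.
For $j\ge2$, let $\dep_i(z_{j-1})$ be the least distance from a coordinate of $z_{j-1}$ to a cut of color $i$.
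For $j=1$, let $\dep_i=\infty$.
Choose a threshold $D$ uniformly from $\{1,\dots,R^{10}\Delta/4\}$.

Given $z_{j-1}$, consider the cell of color $i$ that contains it.
If this cell is live, let $s(i)$ be its first marked seed and put
\[
\beta_i=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{\dep_i(z_{j-1})-D}{R^8\Delta}\Bigr\}\Bigr\}.
\]
Otherwise put $\beta_i=0$. Omitting the terms with $\beta_i=0$, define
\[
F_j=\sum_{i=1}^{d_j}\ \beta_i\prod_{i'<i}(1-\beta_{i'})\ g_{s(i)}(\theta_j,z_j,w_j).
\]
This function depends only on level $j$ and on $z_{j-1}$, and it uses only the values of marked seeds.
The coefficients are nonnegative and sum to at most $1$.
So an edge on level $j$ changes $F_j$ by at most $1+1/R$.

Now consider an edge on level $j-1$.
If it changes the cell of color $i$, then $\dep_i\le1$, and so $\beta_i=0$, at both of its ends.
Otherwise it keeps $s(i)$ and changes $\beta_i$ by at most $1/(R^8\Delta)$.
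The function $F_j$ is affine in each $\beta_i$, with slope at most $4W$ in absolute value.
So this edge changes $F_j$ by at most $4d_j/R^2\le1/R$.

Altogether, an edge of $K$ changes $F_1+\dots+F_P$ by at most $1+2/R$.
With $u$ uniform in $[0,1)$, the function
\[
f_\phi=\Bigl\lfloor u+\frac{F_1+\dots+F_P}{1+2/R}\Bigr\rfloor
\]
is therefore a potential.

\begin{lemma}\label{lem:sound}
Fix a table $c$ and a vertex $v$ that is not terminal for $c$.
Over the choice of the marks and of $\nu$, the hint $h(v,c)$ is sound for $f_\phi$ with probability at least $1-10(m+1)^2/R$.
\end{lemma}
\begin{proof}
Let $j$ be the largest level that is not open at $v$.

For $j\ge2$, cuts of different colors are at least $R^{10}\Delta$ apart.
So each of the $d_{j-1}$ coordinates of $z_{j-1}$ is closer than $R^{10}\Delta/2$ to a cut of at most one color.
Hence at least $d_j-d_{j-1}=d$ colors have $\dep_i\ge R^{10}\Delta/2$, and this is also true for $j=1$.
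Such a color has $\beta_i=1$ if its cell is live.
For large $C_0$, the probability that none of these cells is live is at most $e^{-\alpha dB}\le1/R$.
Over the choice of $D$, the probability that some $\beta_i$ lies strictly between $0$ and $1$ is at most $4d_j/R^2\le1/R$.
Outside these two events, there is a single seed $s$ such that $F_j=g_s$ at $v$ and after every move.
This seed is determined by the marks and $D$.

Let $m\ge1$ and $\tau=\tau(\theta_j)$.
Except with probability $2R^4\Delta/(\rho/2)\le1/R$, we have $\chi(\tau)=\chi(\tau+1)\in\{0,1\}$. Then $\eta=0$ in~\eqref{eq:increment}.

\emph{Case 1: $\chi(\tau)=1$, or $m=0$.}
Here $\tau$ lies in the arc of $s$, so $v$ reads $s$.
Level $j$ is not open, so $v$ does not match $s$.
Both moves of rank $m$ therefore decrease $g_s$ by $1$.
By~\eqref{eq:increment}, every other move increases $g_s$ by $1$. This is pattern $m$.

\emph{Case 2: $m\ge1$ and $\chi(\tau)=0$.}
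By Lemma~\ref{lem:Lambda} and~\eqref{eq:increment}, except with probability $8m^2/R$, the moves of rank below $m$ change $g_s$ by the entries of some $\xi^{e,\pm1}$.
Except with probability $2/R^2\le1/R$, one move of rank $m$ increases $\zeta$ by $1$ and the other decreases it by $1$. This is pattern $e$.

In both cases $F_j$ has a pattern at $v$, and each move changes it by exactly $\pm1$.
A move changes $F_{j+1}$, if it exists, by at most $1/R$.
So the expression under the floor in $f_\phi$ changes in the same direction as $F_j$, by an amount between $1-3/R$ and $1$.
An increasing move cannot decrease $f_\phi$.
Each of the at most $m+2$ decreasing moves decreases $f_\phi$, except with probability $3/R$ over $u$.
Thus $f_\phi$ has the same pattern, and the hint is sound by~\eqref{eq:mass}.
The excluded events have total probability at most $(8m^2+3m+10)/R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core} (Existence of a core)}
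Only the last requirement of Definition~\ref{def:core} remains to be checked.
Given the table, the vertices named by the procedure are independent of the marks and of $\nu$.
By Lemmas~\ref{lem:terminal} and~\ref{lem:sound}, it receives an unsound hint with probability at most
$2T^4/R+10T(m+1)^2/R\le T^{-5}$.\qed

\section{The Lower Bound}

\subsection{Turning potentials into distances}

\begin{lemma}\label{lem:realize}
Let $f_1,\dots,f_N$, with $N\ge2$, be potentials on a connected graph $K$.
There is a connected graph $G$ with $\bigo(N^3|K|^4)$ vertices, partitioned into induced copies of $K$ called \emph{sheets}, with the following properties.
Each sheet has at most three \emph{owners} in $\{1,\dots,N\}$.
For each $x$ there is a vertex $t_x$, in a sheet owned by $x$, such that $d_G(\cdot,t_x)-f_x$ is constant on every sheet not owned by $x$.
\end{lemma}
\begin{proof}
Let $\kappa=|K|$ and $H=3\kappa$.
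Fix a vertex $o$ of $K$ and normalize $f_x(o)=0$, so that $|f_x(v)|\le d_K(v,o)<\kappa$.

\emph{Homes and gates.}
For each $x$, the \emph{home} $Q_x$ is one sheet, owned by $x$, and $t_x$ is its copy of $o$.
For each ordered pair $y\ne x$, the \emph{gate} $Q_{y,x}$ has an entry sheet and an exit sheet.
For each $v\in K$, the gate has a \emph{thread}: a path of length $2\kappa+f_x(v)$ from $v$ in the entry to $o$ in the exit.
To build it, take a walk of this length from $v$ to $o$ in $K$, allowing stationary steps, and put each inner vertex of the walk in a new sheet of its own.
All sheets of $Q_{y,x}$ are owned by $y$ and $x$.
Homes and gates are called \emph{units}.

\emph{Corridors.}
A corridor of length $l$ between two sheets is the Cartesian product of $K$ and a path with $l$ edges, whose two end copies of $K$ are those sheets.
We add a \emph{short} corridor, of length $2H$, from the exit of each $Q_{y,x}$ to $Q_x$.
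For all $y\ne x$, we add a \emph{long} corridor, of length $3H$, to the entry of $Q_{y,x}$ from $Q_y$ and from every sheet of every gate $Q_{z,y}$.
The inner sheets of a corridor are owned by the owners of its ends, of which there are at most three.
There are $\bigo(N^3\kappa^2)$ corridors with $\bigo(\kappa^2)$ vertices each, which gives the bound on $|G|$.

\emph{Distances from units.}
Let $\bar v$ be a copy of $v$ in a unit not owned by $x$. We claim that
\begin{equation}\label{eq:dist}
d_G(\bar v,t_x)=5H+2\kappa+f_x(v).
\end{equation}
The unit is $Q_y$ or $Q_{z,y}$ for some $y\ne x$.
A route of this length takes the long corridor to $Q_{y,x}$, then the thread of $v$, then the short corridor.

Conversely, take a shortest path from $\bar v$ to $t_x$. Its length is below $6H$.
Each edge of $G$ projects to an edge or a vertex of $K$, and each edge between consecutive sheets of a corridor projects to a vertex.
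In particular, the path never enters a corridor and leaves it by the same end.
So it crosses at most two corridors.
The units joined to $Q_x$ by a corridor are the gates $Q_{y,x}$ and $Q_{x,y}$, all owned by $x$.
Hence the path crosses exactly two corridors, with such a gate between them.

Suppose that this gate is $Q_{y,x}$.
Every corridor joining it to a unit not owned by $x$ is long and ends at its entry.
Its only corridor to $Q_x$ is short and starts at its exit.
So the path traverses the thread of some $v'$, and has length at least
\[
3H+d_K(v,v')+2\kappa+f_x(v')+2H\ \ge\ 5H+2\kappa+f_x(v).
\]

Suppose that the gate is $Q_{x,y}$.
Its only corridor to $Q_x$ is long and starts at its entry.
So the first corridor must be short, and it ends at the exit.
The path then reaches $o$ in the exit and traverses the thread of some $v'$ backwards.
Its length is at least
\[
2H+d_K(v,o)+2\kappa+f_y(v')+d_K(v',o)+3H\ \ge\ 5H+2\kappa+f_x(v).
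\]
This proves~\eqref{eq:dist}.

\emph{Distances from corridors.}
If an inner sheet of a corridor is not owned by $x$, then~\eqref{eq:dist} holds on both ends of the corridor.
Since $f_x$ is a potential, the distance from the copy of $v$ in this sheet to $t_x$ is $5H+2\kappa+f_x(v)$ plus the distance from the sheet to the nearer end.
\end{proof}

\subsection{Keeping few profiles}

In this subsection and the next, $n$ and $T$ exceed a suitable absolute constant, and we fix a core with parameters $(T,\alpha)$ such that
\begin{equation}\label{eq:params}
|K|\le n^{1/10},\qquad \alpha\le\frac1{100},\qquad
r:=\Bigl\lfloor\frac{\log n}{5000\log T}\Bigr\rfloor\ge10\log T .
\end{equation}
Put $N=\lceil n^{1/6}\rceil$ and $Z=(1+T^3A)^r$. Then $T\le Z\le T^{25r}\le n^{1/200}$.

A \emph{monomial} is a function of the view of the form $\pm\prod_{s\in I}\bigl(\lambda(y_s,\hat c_s)/A\bigr)$, where $|I|\le r$ and the values $y_s$ are fixed.
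Let $\mathcal L$ be the convex hull of the monomials. Its members are bounded by $1$ in absolute value.
For a vertex $v$, a possible hint $h$ at $v$, a real number $y$ and a profile $\phi$, let
\[
\loss_{v,h}(y,\phi)=\begin{cases}\max\{-y,0\}&\text{if $h$ is sound for $f_\phi$ at $v$,}\\|y|&\text{otherwise.}\end{cases}
\]
This measures how far $y$ is from an admissible probability of using $h$ at $v$.
It is $1$-Lipschitz and positively homogeneous in $y$.

\begin{lemma}\label{lem:sample}
There are profiles $\phi_x=(\hat c^{\,x},\nu^x)$, $x=1,\dots,N$, such that for all $v$, $h$ and $g\in\mathcal L$,
\[
\frac1N\sum_{x=1}^N\loss_{v,h}\bigl(g(\hat c^{\,x}),\phi_x\bigr)\le\E_\phi\loss_{v,h}\bigl(g(\hat c),\phi\bigr)+3n^{-1/40}.
\]
\end{lemma}
\begin{proof}
Draw the profiles independently, and let $M=\lceil n^{1/20}\rceil$.
There are at most $T^2|K|$ seeds, so there are $2^{\bigo(\log^2n)}$ monomials, and $2^{\bigo(M\log^2n)}$ averages of $M$ monomials.
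There are at most $n$ pairs $(v,h)$.
For one such average and one pair, the empirical loss exceeds its expectation by more than $n^{-1/40}$ with probability at most $\exp(-2Nn^{-1/20})\le\exp(-2n^{7/60})$, by Hoeffding's inequality.
By the union bound, we can fix profiles for which this never happens.

Any $g\in\mathcal L$ is the mean of a random monomial.
The average $g'$ of $M$ independent copies of that monomial satisfies $\E|g'(\hat c)-g(\hat c)|\le M^{-1/2}\le n^{-1/40}$ at every view.
So replacing $g$ by $g'$ changes each of the two losses by at most $n^{-1/40}$ in expectation. The lemma follows.
\end{proof}

Let $G$ be the graph that Lemma~\ref{lem:realize} gives for the potentials $f_x=f_{\phi_x}$.
It has $\bigo(n^{9/10})$ vertices, hence at most $n$.
It does not depend on the strategy.

\subsection{The adversary}

\begin{lemma}\label{lem:adversary}
Consider a strategy on $G$ with $T$ queries and memory $S$, where
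\[
S+3\log n\le\frac r{200\alpha}.
\]
There are an index $x$ and an adversary for the target $t_x$ such that, with probability greater than $\frac12$, the strategy never queries $t_x$.
\end{lemma}
\begin{proof}
We first describe an \emph{ideal run}, which has no target.
Draw a fresh table $c$, together with a profile $\phi=(\hat c,\nu)$ for it.
When the strategy queries a copy of $v\in K$, reply in the same sheet with a sample from $h(v,c)$.

The \emph{position} in step $t$ is the triple $a=(\sigma,q,h)$ of the state, the query and the hint.
There are at most $2^Sn^2$ positions.
We write $\loss_a$ for $\loss_{v,h}$, where $q$ is a copy of $v$.
Let $U_{t,a}(c)$ be the probability of position $a$ in step $t$ given $c$, and let $p_{t,a}=\E U_{t,a}$.
Given the position $a$, the next state and query have a distribution $\Pi_t(\cdot\mid a)$ that does not depend on $c$.
By linearity of truncation, at every view we have
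\begin{equation}\label{eq:flow}
\sum_hU^{\le r}_{t+1,(\sigma,q,h)}=\sum_aU^{\le r}_{t,a}\,\Pi_t(\sigma,q\mid a),
\qquad\sum_aU^{\le r}_{t,a}=1 .
\end{equation}
Similarly, $\sum_hU^{\le r}_{1,(\sigma,q,h)}$ is the probability that the strategy starts with $(\sigma,q)$.

Call a position \emph{legal for $x$} if its hint is sound for $f_x$ and its query lies in a sheet not owned by $x$.
Let $\mu^x_t(a)=U^{\le r}_{t,a}(\hat c^{\,x})$.
Let $\tilde\mu^x_t(a)=\max\{\mu^x_t(a),0\}$ if $a$ is legal for $x$, and $\tilde\mu^x_t(a)=0$ otherwise.
Put $e^x_t=\|\mu^x_t-\tilde\mu^x_t\|_1$.
We show that these errors are small for some $x$, and then use $\tilde\mu^x_t$ to choose the replies.

\medskip\noindent\emph{Step 1: $U^{\le r}_{t,a}\in p_{t,a}Z\cdot\mathcal L$.}
Extend the record of the ideal run by the values of all seeds read by its queries.
A record up to step $t$ fixes values $y_s$ on a set $J$ of at most $T^3$ seeds.
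Given the record, the other entries of the table are independent and uniform.
Since $\lambda$ has mean zero in its first argument, a record of probability $\pi$ that ends in position $a$ contributes
\[
\pi\sum_{I\subseteq J,\ |I|\le r}\ \prod_{s\in I}\lambda(y_s,\hat c_s)
\]
to $U^{\le r}_{t,a}$.
This is a combination of monomials with total coefficient at most $\pi\sum_{i\le r}(T^3A)^i\le\pi Z$.
Summing over the records proves the claim, because $0\in\mathcal L$.

\medskip\noindent\emph{Step 2: the errors are small.}
Without truncation, $\sum_a\E_\phi\loss_a(\E[U_{t,a}\mid\hat c],\phi)$ is the probability that the hint in step $t$ of the ideal run is unsound for $f_\phi$.
By Definition~\ref{def:core} it is at most $T^{-5}$.

Let $b=S+3\log n$.
If $p_{t,a}\ge2^{-b}$, then by Lemma~\ref{lem:trunc} truncation changes the term of $a$ by at most $2^{-r/2}p_{t,a}\le T^{-5}p_{t,a}$.
The other positions have total probability at most $1/n$.
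By Step~1, their truncated terms sum to at most $Z/n$. Hence
\[
\sum_a\E_\phi\loss_a\bigl(U^{\le r}_{t,a}(\hat c),\phi\bigr)\le2T^{-5}+Z/n .
\]
By Step~1 and Lemma~\ref{lem:sample}, replacing the expectation by the average over $\phi_1,\dots,\phi_N$ adds at most $3Zn^{-1/40}$.
Finally, the sheet of each position has at most three owners, and $|\mu^x_t(a)|\le Zp_{t,a}$. Therefore
\[
\frac1N\sum_xe^x_t\le2T^{-5}+\frac Zn+3Zn^{-1/40}+\frac{3Z}N .
\]
Since $TZ\le n^{1/100}$, the sum of this bound over $t\le T$ is below $\frac14$.
Fix $x$ with $\sum_te^x_t<\frac14$, and drop the superscript $x$.

\medskip\noindent\emph{Step 3: the real run.}
Let the target be $t_x$.
In step $t$ the adversary sees $(\sigma,q)$ and picks a hint $h$ with probability proportional to $\tilde\mu_t(\sigma,q,h)$.
If all these numbers vanish, it \emph{gives up}, and from then on answers in any way that the model permits.
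The chosen position is legal.
So, by Lemma~\ref{lem:realize}, the replies that are correct in $G$ have probability exactly $1-p$ under $h$.
If the noise calls for a correct reply, the adversary samples from $h$ conditioned on being correct.
Otherwise it samples from $h$ conditioned on being incorrect.
This obeys the noise model, and the reply has distribution $h$.

Let $\psi_t(a)$ be the probability that the adversary has not given up through step $t$ and the position is $a$.
Let $\pi_t(\sigma,q)$ be the probability that it has not given up before step $t$ and then sees $(\sigma,q)$.
A bar denotes summation over $h$. By the choice of $h$,
\[
\|\psi_t-\tilde\mu_t\|_1\le\bigl\|\pi_t-\overline{\tilde\mu_t}\bigr\|_1\le\|\pi_t-\bar\mu_t\|_1+e_t,
\]
so $\|\psi_t-\mu_t\|_1\le\|\pi_t-\bar\mu_t\|_1+2e_t$.
We have $\pi_1=\bar\mu_1$ and $\pi_{t+1}=\psi_t\Pi_t$, and~\eqref{eq:flow} says that $\bar\mu_{t+1}=\mu_t\Pi_t$.
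A stochastic matrix does not increase the $\ell_1$ norm.
Hence $\|\psi_T-\mu_T\|_1\le2\sum_te_t<\frac12$.
The entries of $\mu_T$ sum to $1$, so with probability greater than $\frac12$ the adversary never gives up.
In that event no query lies in a sheet owned by $x$, so no query is $t_x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (The lower bound)}
Count the output as one more query and rename $T+1$ as $T$. This affects only the constants.
A strategy can now succeed only by querying the target.

Let $k=\log n$.
The assumptions give $T\ge2k$ and $\log T\le2ck^{1/4}$.
So, for small $c$, both $n$ and $T$ exceed any required constant. Put
\[
d=\Bigl\lfloor\frac{k}{10C_0\log^4T}\Bigr\rfloor,\qquad
\alpha=\frac{C_0\,\eps\log T}{d},\qquad
S_0=\frac r{200\alpha},
\]
with $r$ as in~\eqref{eq:params}.
For small $c$ we have $1\le d\le T$ and $r\ge10\log T$, and so
\[
S_0=\Omega\Bigl(\frac{k^2}{\eps\log^6T}\Bigr).
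\]

Suppose that $S_0>6k$. Then $\alpha<r/(1200k)<\frac1{100}$.
Proposition~\ref{prop:core} gives a core with $\log|K|\le k/10$, so~\eqref{eq:params} holds.
Every $S\le S_0/2$ satisfies $S+3k\le S_0$.
By Lemma~\ref{lem:adversary}, a strategy with such memory finds some target of $G$ with probability less than $\frac12$.

If $S_0\le6k$, take a path with $n$ vertices.
The output depends only on the final state, so the success probabilities of the $n$ targets sum to at most $2^S$.
Hence $S\ge k-1\ge S_0/12$.\qed

\appendix
\section{Delegated Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $q=1+100\alpha\in(1,2]$. For complex $x$ put
\[
\varphi(x)=|1+x|^q-1-q\operatorname{Re}x,\qquad \psi(x)=|x|^2(1+|x|)^{q-2}.
\]
We first check that
\begin{equation}\label{eq:phi}
\tfrac{q-1}2\,\psi(x)\le\varphi(x)\le12\,\psi(x).
\end{equation}
At $y\ne0$, the smaller eigenvalue of the Hessian of $|y|^q$ is $q(q-1)|y|^{q-2}$.
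On the segment from $1$ to $1+x$ we have $|y|\le1+|x|$, so Taylor's formula gives the left inequality. Segments through $0$ follow by continuity.
For $|x|\le1$, concavity of $t^{q/2}$ gives $\varphi(x)\le|x|^2\le2\psi(x)$.
For $|x|\ge1$, we have $\varphi(x)\le3(1+|x|)^q\le12\psi(x)$.

Let $\rho$ be a complex number with $|\rho|=2$.
Then $\psi(\rho x)\le4\psi(x)$, so~\eqref{eq:phi} gives
\[
\alpha\,\varphi(\rho x)\le48\alpha\,\psi(x)\le\varphi(x).
\]

For a complex function $Y$ of one table entry $x$, define $(\mathcal N_\rho Y)(y)=\E_x[Y(x)(1+\rho\lambda(x,y))]$.
This equals $\E Y$ at $y=*$, and $\E Y+\rho(Y(y)-\E Y)$ elsewhere.
Let $y$ be distributed as one entry of the view.
If $Y=1+X$ with $\E X=0$, then
\[
\E|\mathcal N_\rho Y|^q=1+\alpha\,\E\varphi(\rho X)\le1+\E\varphi(X)=\E|Y|^q .
\]
By scaling, this covers every $Y$ with $\E Y\ne0$.
If $\E Y=0$, then $\E|\mathcal N_\rho Y|^q=\alpha2^q\,\E|Y|^q\le\E|Y|^q$.
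So $\mathcal N_\rho$ is a contraction between the two $L_q$ spaces.

Apply $\mathcal N_\rho$ to $U$ in each seed in turn.
By Fubini's theorem, no application increases the $L_q$ norm.
The result is $\sum_j\rho^jU^{(j)}$, so
\[
\Bigl\|\sum_j\rho^jU^{(j)}\Bigr\|_1\le\|U\|_q\le(\E U)^{1/q}\le2^{100\alpha b}\,\E U .
\]
Multiplying by $\rho^{-j}$ and averaging over the circle $|\rho|=2$ gives $\|U^{(j)}\|_1\le2^{100\alpha b-j}\,\E U$.
Summing over $j>r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
Give $\xi^{e,s}$ the weight $\gamma\,2^{m-2-e}$. These weights sum to $1$.
The weighted sum of the entries $(a,b)$ is
\[
\gamma\Bigl(\sum_{e>a}2^{m-1-e}-2^{m-1-a}\Bigr)=-\gamma .
\]
So $0$ lies in the convex hull of the vectors $\xi+\gamma\mathbf 1$, $\xi\in\Xi$.
For $y\in\mathbb R^{2m}$ put
\[
\Lambda_0(y)=\min_{l\in R^2\Z^{2m}}\ \max_{\xi\in\Xi}\ \langle\xi+\gamma\mathbf 1,\ y-l\rangle .
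\]
Call the affine functions in this formula \emph{pieces}.
Since $1/\gamma$ is an integer, $\langle\xi+\gamma\mathbf 1,l\rangle\in\gamma R^2\Z$.
So at a fixed $y$ the pieces take values in finitely many cosets of $\gamma R^2\Z$.
Each maximum is nonnegative, so the minimum is attained and $\Lambda_0\ge0$.
Taking the lattice point nearest to $y$ gives $\Lambda_0\le2mR^2$.
The function $\Lambda_0$ has period $R^2$ in each coordinate.
Adding a unit vector to $y$ changes each piece by $\gamma\pm1$, so it changes $\Lambda_0$ by a number in $[\gamma-1,\gamma+1]$.

Let $\Lambda(\theta)=\Lambda_0(\theta+y_0)$, with $y_0$ uniform in $[0,R^2)^{2m}$.
Fix $\theta$ and put $y=\theta+y_0$.
For $\xi\ne\xi'$, the number $\langle\xi-\xi',y\rangle$ is uniform modulo $\gamma R^2$, and $\gamma R^2\ge R$.
There are at most $2m^2$ pairs $\{\xi,\xi'\}$.
So with probability at least $1-8m^2/R$, all these numbers are at distance greater than $2$ from $\gamma R^2\Z$.

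In that event, any two pieces with different gradients differ by more than $2$ at $y$.
Adding a unit vector changes their difference by at most $2$, and does not change the difference of two pieces with the same gradient.
So the pieces are ordered in the same way at $y$ and at every $y+\mathbf e_{a,b}$.
Hence one piece equals $\Lambda_0$ at all these points.
Its gradient is $\xi+\gamma\mathbf 1$ for some $\xi\in\Xi$, as required.
\end{proof}

\end{document}
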